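\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DASH}{\textsc{Dash}}
\DeclareMathOperator{\dv}{div}

\title{The Price of Transitivity:\\{\large Minimax Laws for the Stability of Faithful Feature Rankings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Notation}
\begin{center}\small
\begin{tabular}{@{}lp{11cm}@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$m$ & Number of features ($m\ge2$), indexed by $[m]=\{1,\dots,m\}$\\
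$\mu$, $x$ & True importance vector, and an estimate of it (the scores)\\
$R$, $\succ$ & A report, that is, an asymmetric relation on $[m]$\\
$p_{jk}(\mu)$ & Probability that a method reports $j\succ k$\\
$D(R,R')$ & Number of pairs on which two reports give different verdicts\\
$F(\mu)$ & Flip rate: $\E D(R,R')/\binom m2$ for two independent runs\\
$V$ & Smallest worst-case flip rate of a faithful method in a given format\\
$r_j(R)$ & Net score of feature $j$: wins minus losses\\
$\zeta(R)$ & Consistency of a complete report; equal to $1$ exactly for rankings\\
$\varepsilon$, $\delta$ & Resolution and error probability in the definition of faithfulness\\
$s$, $\lambda$ & Noise level, and the ratio $\lambda=s/\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}

\section*{List of Named Results}
\begin{enumerate}
\item Lemma~\ref{lem:balance} (Balancing)
\item Theorem~\ref{thm:barrier} (Transitivity Barrier)
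\item Theorem~\ref{thm:decided} (Completeness Bound)
\item Theorem~\ref{thm:crown} (Consensus Bound)
\item Theorem~\ref{thm:stagger} (Staggered Voting)
\item Theorem~\ref{thm:cross} (Cross-Rounding)
\item Theorem~\ref{thm:grid} (Random Grid)
\item Theorem~\ref{thm:design} (Minimax Design Space)
\item Corollary~\ref{cor:arrow} (Arrow Dichotomy)
\end{enumerate}

\newpage
\begin{abstract}
No amount of data or ensembling makes a faithful feature ranking stable on all instances, and the obstruction is transitivity. Call a method faithful if it orders two features correctly with probability at least $1/2$ whenever their true importances differ by $\varepsilon$ or more. We determine the smallest worst-case fraction of pairs on which two independent runs of a faithful method disagree. For $m$ features and vanishing noise, the answer depends on the form of the report. For rankings, with or without ties, it is exactly $(m+1)/(3m)$. For complete reports whose coefficient of consistency is at least $\zeta$, it is $\zeta/3+O(1/m)$. For the unanimous consensus of $d\le m$ rankings, it is $\Theta(1/d)$. For the majority vote of three rankings it is $\Theta(1/m)$, and no format does better. Thus a report can be faithful, stable, and complete, provided that it may contain cycles. More precisely, a voting rule that decides every pair supports stable faithful reports if and only if it is not a dictatorship. At noise level $s$ the last two rates gain an additive term $\Theta(s/\varepsilon)$. The lower bounds hold for every algorithm and need no symmetry assumption. The upper bounds are explicit rounding rules that can be applied to any attribution scores.
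\end{abstract}

\section*{Executive Summary}

\noindent\textbf{The problem.} Feature rankings change when a model is retrained. The usual remedies are to average over models, to report ties or error bars, or to keep only the comparisons on which several models agree. We ask how much stability such remedies can guarantee.

\smallskip\noindent\textbf{The theorem.} Every faithful ranking method has an instance on which two independent runs have expected Spearman correlation zero and disagree, on average, on more than a third of all pairs. Allowing ties does not lower this fraction.

\smallskip\noindent\textbf{The design space.} There are four desiderata: faithful, stable, complete, and transitive. Any three can be had together, but not all four. In the limit of vanishing noise the optimal flip rates are as follows.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Format of the report & Minimax flip rate & Rule for the upper bound\\
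\midrule
Ranking, with or without ties & exactly $(m+1)/(3m)$ & Random grid\\
Complete report of consistency at least $\zeta$ & $\zeta/3+O(1/m)$ & Random grid with a block\\
Partial order deciding at least a fraction $\kappa$ & from $\kappa/4$ to $\kappa/2+O(1/m)$ & Random grid with a block\\
Unanimous consensus of $d\le m$ rankings & $\Theta(1/d)$ & Cross-rounding\\
Majority of three rankings & $\Theta(1/m)$ & Staggered voting\\
Unrestricted & $\Theta(1/m)$ & Staggered voting\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Pseudocode (staggered voting).}
The input is a score vector \texttt{x} and a resolution \texttt{eta}.
{\small\begin{verbatim}
z      = floor(3*m*x/eta)
g      = lambda i: m*(z//(3*m)) + clip(z%(3*m) - i*m, 0, m)
keys   = [(g(i) + arange(m))*m + arange(m) for i in range(3)]
votes  = sum(k[:,None] > k[None,:] for k in keys)
report = votes >= 2                  # report[j,k]: j is above k
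\end{verbatim}}

\section{Introduction}

Choose any procedure for ranking features. Give it as large a dataset and as many models as you like, and ask only that it usually get large differences in importance right. We show that there is a population on which two independent runs of the procedure are uncorrelated.

\paragraph{A concrete example.}
Take $100$ correlated features, which form $4950$ pairs. For every faithful ranking method there is an importance vector at which two auditors, each with a fresh sample, disagree on at least $1666.5$ pairs on average. Now let each auditor derive three rankings from their own scores, as in the pseudocode above, and report the pairwise majority. The report still decides every pair and respects every large gap. As the noise vanishes, the expected disagreement falls to at most $200$ pairs, uniformly over all importance vectors.

\medskip
\citet{caraker2026} proposed that feature rankings face a trilemma among faithfulness, stability, and completeness. Their theorem concerns exact requirements: one fixed relation cannot agree with two models that order a pair in opposite ways. Their design space is derived for exactly symmetric features, and they recommend averaging attributions over an ensemble (\DASH{}) and reporting ties. \citet{laberge2023} report the partial order on which all good models agree, and \citet{liang2025} report a set of rankings. These works leave the quantitative question open. If small gaps may be misordered and any algorithm is allowed, how reproducible can a faithful report be?

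Our main result, the Minimax Design Space Theorem (\S\ref{sec:design}), answers this question. The lower bounds rest on a fixed-point argument. A method can avoid the instability at equal importances by favoring some features, but this only moves the instability to another instance. The upper bounds rest on redundancy. A single ranking must have points where many comparisons change at once, but several rankings can be arranged so that whenever one is at such a point, the others settle the affected pairs.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The exact price of transitivity.} The minimax flip rate of complete reports is asymptotically one third of the required consistency. For rankings it is exactly $(m+1)/(3m)$ as the noise vanishes (Theorems~\ref{thm:barrier} and~\ref{thm:grid}).
\item \textbf{A faithful, stable, and complete report.} The majority of three explicit rankings attains the optimal rate among all reports (Theorem~\ref{thm:stagger}).
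\item \textbf{The value of abstention.} Ties give no improvement and error bars leave a constant flip rate. The consensus of $d$ rankings has optimal rate $\Theta(1/d+s/\varepsilon)$ (Theorems~\ref{thm:crown} and~\ref{thm:cross}).
\item \textbf{A formal link with Arrow's theorem.} The decisive voting rules that permit stability are exactly those that produce cycles (Corollary~\ref{cor:arrow}).
\end{enumerate}

\section{Setup: Four Desiderata for Feature Reports}
\label{sec:setup}

\paragraph{Experiments.}
An \emph{experiment} is a family of data distributions $P_\mu$, indexed by the true importance vector $\mu\in[0,\infty)^m$ and continuous in total variation. The data may include training samples, fitted models, and their attributions. Continuity is the only assumption in our lower bounds, except for the one that involves noise.

\begin{definition}[Noise level]\label{def:noise}
An experiment has \emph{noise level} $s$ if
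\begin{enumerate}
\item[(N1)] some estimator $x\in\R^m$ satisfies $\E_\mu(x_j-\mu_j)^2\le s^2$ for all $\mu$ and $j$; and
\item[(N2)] $\mathrm{TV}(P_\mu,P_{\mu'})\le|t|/s$ whenever $\mu'-\mu=t(e_j-e_k)$.
\end{enumerate}
\end{definition}

For example, suppose $M$ trained models have independent attribution vectors with law $N(\mu,\sigma^2I)$. This \emph{Gaussian ensemble} has noise level $\sigma/\sqrt M$. The estimator is the \DASH{} average, and (N2) follows from Pinsker's inequality. Collinear regression is treated in \S\ref{sec:collinear}.

\paragraph{Reports.}
A \emph{report} is an asymmetric relation $R$ on $[m]$, written $\succ$. Its \emph{verdict} on a pair $\{j,k\}$ is $j\succ k$, or $k\succ j$, or undecided. We write $|R|$ for the number of decided pairs. A report is \emph{complete} if it decides every pair. A \emph{partial order} is a transitive report, and a \emph{ranking} is a complete transitive report. A \emph{format} is a set of reports. Three formats of partial orders are in common use:
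\begin{itemize}
\item \emph{Rankings with ties}: each feature gets a number, and $j\succ k$ when the number of $j$ is larger.
\item \emph{Error bars}: each feature gets a closed interval, and $j\succ k$ when the interval of $j$ lies entirely above that of $k$.
\item \emph{Consensus of $d$ rankings}: $j\succ k$ when all $d$ rankings put $j$ above $k$. These are the partial orders of dimension at most $d$ \citep{dushnik1941}.
\end{itemize}

The \emph{net score} of $j$ is $r_j(R)=\#\{k:j\succ k\}-\#\{k:k\succ j\}$. The \emph{consistency} of a complete report is
\begin{equation}\label{eq:zeta}
\zeta(R)=\frac{3\|r(R)\|_2^2}{m^3-m}=1-\frac{24\cdot\#\{\text{cyclic triples of }R\}}{m^3-m}\in[0,1].
\end{equation}
The two expressions agree because the number of transitive triples is $\sum_j\binom{w_j}{2}$, where $w_j=(m-1+r_j)/2$ counts the wins of $j$. This is the coefficient of \citet{kendall1940}, with their normalization for odd $m$ used for all $m$. It equals $1$ exactly when $R$ is a ranking.

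\paragraph{Methods.}
A \emph{method} is a possibly randomized map from data to reports. Let $p_{jk}(\mu)$ be the probability that it reports $j\succ k$. This is a continuous function of $\mu$, since $P_\mu$ is continuous in total variation.

\begin{definition}[Faithful]
A method is \emph{$(\varepsilon,\delta)$-faithful} if $p_{jk}(\mu)\ge1-\delta$ whenever $\mu_j-\mu_k\ge\varepsilon$. It is \emph{faithful} if it is $(\varepsilon,1/2)$-faithful for some $\varepsilon>0$.
\end{definition}

\begin{definition}[Flip rate]
Let $D(R,R')$ be the number of pairs on which $R$ and $R'$ give different verdicts. The \emph{flip rate} of a method is $F(\mu)=\E_\mu D(R,R')/\binom m2$, where $R$ and $R'$ come from two runs with independent data and independent randomness.
\end{definition}

By a \emph{stable} method we mean one for which $\sup_\mu F(\mu)$ is small. We will often use the fact that two runs disagree on $\{j,k\}$ with probability at least $2p_{jk}(1-p_{jk})$.

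Faithfulness to the scores implies faithfulness to the truth. Say that a rule has \emph{resolution} $\eta$ if it reports $j\succ k$ whenever $x_j-x_k\ge\eta$. Under (N1) the error in $x_j-x_k$ has second moment at most $4s^2$. By Markov's inequality,
\begin{equation}\label{eq:res}
\text{a rule of resolution $\varepsilon/2$ applied to $x$ is $(\varepsilon,16\lambda^2)$-faithful, where }\lambda=s/\varepsilon.
\end{equation}
In particular, sorting the attributions of a model is faithful as soon as they have bounded mean squared error.

\section{The Transitivity Barrier}

\subsection{The Balancing Lemma}

For a set $E$ of ordered pairs of distinct features and a vector $q\in\R^E$, define
\[
(\dv q)_j=\sum_{k:(j,k)\in E}q_{jk}-\sum_{k:(k,j)\in E}q_{kj}.
\]
The next lemma says that the choice of $\mu$ controls these $m$ sums. It allows some probabilities to be moved away from $1/2$, which will cost nothing in the applications.

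\begin{lemma}[Balancing]\label{lem:balance}
Fix a faithful method, a set $E$, and a target $t\in[0,1]^E$. There exist $\mu$ and $q\in[0,1]^E$ such that
\[
\dv q=\dv t\qquad\text{and}\qquad\bigl(q_e-p_e(\mu)\bigr)\bigl(2p_e(\mu)-1\bigr)\ge0\quad\text{for all }e\in E.
\]
If $t\equiv1/2$, one can take $q=p(\mu)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Adjust the probabilities at large gaps.}
Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. For $e=(j,k)$ put $\Delta=\mu_j-\mu_k$ and
\[
q_e(\mu)=p_e+\chi(\Delta)(t_e-p_e)_+-\chi(-\Delta)(p_e-t_e)_+ .
\]
This is continuous in $\mu$ and lies between $p_e$ and $t_e$. It satisfies
\begin{equation}\label{eq:boundary}
q_e\ge t_e\ \text{ if }\Delta\ge2\varepsilon,\qquad q_e\le t_e\ \text{ if }\Delta\le-2\varepsilon.
\end{equation}
If $q_e>p_e$, then $\Delta>\varepsilon$, so $1/2\le p_e<t_e$ by faithfulness. If $q_e<p_e$, then $\Delta<-\varepsilon$, so $t_e<p_e\le1-p_{kj}\le1/2$. This proves the sign condition at every $\mu$. It also shows that $q=p$ when $t\equiv1/2$.

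\textbf{Step 2: Take a fixed point.}
Let $v(\mu)=\dv(q(\mu)-t)$, whose coordinates sum to zero. Put $L=2m\varepsilon$, and let $\Pi$ be the coordinatewise projection onto $[0,L]^m$. By Brouwer's theorem, the map $\mu\mapsto\Pi(\mu-v(\mu))$ has a fixed point $\mu$ in this cube. At that point, $v_j>0$ forces $\mu_j=0$, and $v_j<0$ forces $\mu_j=L$.

\textbf{Step 3: The fixed point is a zero of $v$.}
Suppose $v\ne0$. Then both signs occur, so $\mu$ has a coordinate equal to $0$ and a coordinate equal to $L$. Two consecutive values among its sorted coordinates differ by at least $L/(m-1)>2\varepsilon$. Let $S$ be the set of features above this gap. It contains every $j$ with $v_j<0$ and no $j$ with $v_j>0$, so $\sum_{j\in S}v_j<0$. But pairs inside $S$ cancel in this sum, and \eqref{eq:boundary} gives
\[
\sum_{j\in S}v_j=\sum_{\substack{(j,k)\in E\\ j\in S,\ k\notin S}}(q_{jk}-t_{jk})-\sum_{\substack{(k,j)\in E\\ j\in S,\ k\notin S}}(q_{kj}-t_{kj})\ge0.
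\]
This contradiction shows that $v=0$.
\end{proof}

\begin{corollary}[Balanced instance]\label{cor:balanced}
Every faithful method has an instance $\mu$ at which $\E_\mu r(R)=0$.
\end{corollary}

\begin{proof}
Settle each undecided pair by a fair coin. This preserves faithfulness and does not change $\E r$. For the resulting method take $E=\{(j,k):j<k\}$ and $t\equiv1/2$. Since $p_{kj}=1-p_{jk}$, we have $(\dv(p-t))_j=\sum_{k\ne j}(p_{jk}-\frac12)=\frac12\E r_j$. Lemma~\ref{lem:balance} makes this vector vanish.
\end{proof}

\subsection{Main Lower Bound}

\begin{theorem}[Transitivity Barrier]\label{thm:barrier}
Every faithful method with complete reports has an instance $\mu$ at which
\[
F(\mu)\ \ge\ \frac{m+1}{3m}\,\E_\mu\zeta(R).
\]
\end{theorem}

\begin{proof}
Encode complete reports $R,R'$ by skew-symmetric matrices $A,A'$, with $A_{jk}=1$ when $j\succ k$. Put $W=A-A'$ and $v=r(R)-r(R')$, so that $v_j=\sum_kW_{jk}$. We have $\sum_{j<k}W_{jk}^2=4D(R,R')$. Since $\sum_jv_j=0$, we also have $\sum_{j<k}(v_j-v_k)^2=m\|v\|_2^2$. By Cauchy--Schwarz,
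\[
\|v\|_2^2=\sum_{j<k}W_{jk}(v_j-v_k)\le\sqrt{4D(R,R')}\,\sqrt m\,\|v\|_2 ,
\]
and hence
\begin{equation}\label{eq:daniels}
\|r(R)-r(R')\|_2^2\le4m\,D(R,R').
\end{equation}
At a balanced instance, the net scores of two runs are independent and have mean zero. Therefore
\[
4m\,\E D\ \ge\ 2\,\E\|r(R)\|_2^2=\tfrac23(m^3-m)\,\E\zeta(R).
\]
Dividing by $4m\binom m2$ gives the result.
\end{proof}

For two rankings, \eqref{eq:daniels} is the inequality of \citet{daniels1950} between the Kendall and Spearman coefficients.

\subsection{Rankings and Ties}

\begin{corollary}[One third]\label{cor:third}
Every faithful method that outputs rankings, with or without ties, has an instance with $F(\mu)\ge(m+1)/(3m)$. If it outputs no ties, the instance can be chosen so that the expected Spearman correlation of two runs is zero.
\end{corollary}

\begin{proof}
Rankings have $\zeta=1$. Their Spearman correlation is $3\langle r(R),r(R')\rangle/(m^3-m)$, which has mean zero at a balanced instance. If the method outputs ties, break them in favor of the larger index. The result is a faithful ranking method. Its verdict on a pair is a function of the original verdict on that pair, so its flip rate is no larger than the original one.
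\end{proof}

\section{Quantitative Bounds by Report Format}

We now ask how much a method gains by leaving pairs undecided.

\subsection{Partial Orders: A Linear Cost for Completeness}

\begin{lemma}\label{lem:poset}
Every partial order satisfies $\|r(R)\|_1\ge|R|$.
\end{lemma}

\begin{proof}
Let $a_j$ and $b_j$ count the features below and above $j$. Then $\|r\|_1=2|R|-2\sum_j\min(a_j,b_j)$, so we must show that $\sum_j\min(a_j,b_j)\le|R|/2$. We use induction on the number of features, the case of one feature being trivial.

By transitivity, $k\succ j$ implies $r_k>r_j$. Choose $j$ with $r_j$ largest subject to $r_j\le0$. Every $k$ above $j$ has $a_k>b_k$, and every $k$ below $j$ has $a_k<b_k$. Deleting $j$ therefore leaves $\min(a_k,b_k)$ unchanged for all $k\ne j$. So the deletion lowers the sum by $\min(a_j,b_j)$ and lowers $|R|$ by $a_j+b_j$, which is at least twice as much.
\end{proof}

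\begin{theorem}[Completeness Bound]\label{thm:decided}
Suppose a faithful method outputs partial orders that decide at least a fraction $\kappa$ of the pairs. Then $F(\mu)\ge\kappa/4$ for some $\mu$.
\end{theorem}

\begin{proof}
At a balanced instance, Lemma~\ref{lem:poset} and Jensen's inequality give
\[
\kappa\tbinom m2\le\E\|r(R)\|_1\le\E\|r(R)-r(R')\|_1\le4\,\E D.
\]
The last step holds because changing one verdict changes two net scores by at most $2$ each.
\end{proof}

\subsection{Consensus and Error Bars: A Barrier of Order $1/d$}

A \emph{crown of size $\ell$} in a report is a list of distinct features $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ such that $a_i\succ b_{i'}$ holds exactly when $i\ne i'$. This is the standard example of dimension theory.

A consensus of $d$ rankings has no crown of size $d+1$. Indeed, for each $i$ some ranking puts $b_i$ above $a_i$. A ranking that did so for two indices $i,i'$ would contain the cycle $b_i>a_i>b_{i'}>a_{i'}>b_i$. Similarly, error bars $[l_j,u_j]$ have no crown of size $2$, which would require $l_{a_1}\le u_{b_1}<l_{a_2}\le u_{b_2}<l_{a_1}$.

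\begin{theorem}[Consensus Bound]\label{thm:crown}
If a faithful method never outputs a crown of size $d+1$, then $F(\mu)\ge1/(16d)$ for some $\mu$. This applies to every consensus of $d$ rankings, and with $d=1$ to error bars.
\end{theorem}

Such a method may abstain on every pair at a balanced instance, so we need a different target. We force one half of the features to beat the other half almost always, with the exceptions spread evenly over the features. No single report without a large crown is close to such a pattern.

\begin{proof}
\textbf{Step 1: The instance.}
Let $n=\lfloor m/2\rfloor$ and fix disjoint sets $A,B$ of $n$ features each. Put $\Lambda=\frac n{4d}+\frac14\le n$. Apply Lemma~\ref{lem:balance} with $E=A\times B$ and $t\equiv1-\Lambda/n$. The matrix $u=1-q$ has entries in $[0,1]$, and each of its rows and columns sums to $\Lambda$.

For a report $R$, let $H=\{(a,b)\in A\times B:a\not\succ b\}$. For each $e\in E$,
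\[
\E|\mathbf 1_H(e)-u_e|=p_e(1-q_e)+(1-p_e)q_e=2p_e(1-p_e)-(q_e-p_e)(2p_e-1)\le2p_e(1-p_e).
\]
Summing over $e$ gives $\E D\ge\E\|\mathbf 1_H-u\|_1$. It remains to bound this norm for each report.

\textbf{Step 2: Matchings in $H$.}
Let $(a_1,b_1),\dots,(a_\nu,b_\nu)$ be a maximum matching in the bipartite graph $H$. By K\H{o}nig's theorem, some $\nu$ vertices cover all edges of $H$. Hence $\sum_{e\in H}u_e\le\nu\Lambda$.

Form a graph on $[\nu]$ by joining $i\ne i'$ when $(a_i,b_{i'})$ or $(a_{i'},b_i)$ belongs to $H$. An independent set in this graph gives a crown, so it has size at most $d$. By Tur\'an's theorem the graph has at least $\nu(\nu-d)/(2d)$ edges. They give distinct elements of $H$ outside the matching. Thus $|H|\ge\nu^2/(2d)+\nu/2$.

\textbf{Step 3: Conclusion.}
Combining the two estimates,
\[
\|\mathbf 1_H-u\|_1=|H|+n\Lambda-2\sum_{e\in H}u_e
\ \ge\ \frac{n^2}{4d}+\frac n4+\frac{\nu^2-n\nu}{2d}
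\ \ge\ \frac{n^2}{8d}+\frac n4\ \ge\ \frac{n(n+2)}{8d}.
\]
Since $\binom m2\le n(2n+1)$, we obtain $F(\mu)\ge1/(16d)$.
\end{proof}

\subsection{Symmetric Methods: No Format Helps}

Call a method \emph{symmetric} if permuting the coordinates of $\mu$ permutes the probabilities $p_{jk}$ in the same way. In the Gaussian ensemble, \DASH{} is symmetric for every $M$, with or without ties from its $Z$-test.

\begin{proposition}\label{prop:sym}
Every faithful symmetric method has an instance with $F(\mu)>1/4$.
\end{proposition}

\begin{proof}
Let $|A|=\lfloor m/2\rfloor$ and $\mu=t\mathbf 1_A$. All pairs with $a\in A$ and $b\notin A$ have the same probability $p_{ab}=p(t)$. Symmetry gives $p(0)\le1/2$, and faithfulness gives $p(\varepsilon)\ge1/2$. At a value of $t$ with $p(t)=1/2$ we have $\E D\ge\frac12\lfloor m^2/4\rfloor>\frac14\binom m2$.
\end{proof}

\subsection{Arbitrary Reports: Two Floors}

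\begin{proposition}\label{prop:floor}
Every $(\varepsilon,1/2)$-faithful method has an instance with $F(\mu)\ge1/m$. Under (N2), the average of $F$ over $[0,2\varepsilon]^m$ is at least $\frac3{64}\min(\lambda,1)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:balance} with $E=\{(j,m):j<m\}$ and $t\equiv1/2$. Then $p_{jm}=1/2$ for all $j<m$, so $\E D\ge(m-1)/2$.

For the second claim, draw $\mu$ uniformly from the cube, fix a pair, and write $\mu_j=c+t$ and $\mu_k=c-t$. The event $\{|c-\varepsilon|\le\varepsilon/2,\ |t|\le\varepsilon/2\}$ has probability $1/2$. Condition on this event, on $c$, and on the other coordinates. Then $t$ is uniform on $[-\varepsilon/2,\varepsilon/2]$. By faithfulness and continuity, $p_{jk}=1/2$ somewhere in this interval. By (N2), $p_{jk}\in[1/4,3/4]$ on a subinterval of length at least $\min(s,\varepsilon)/4$. There the pair flips with probability at least $3/8$.
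\end{proof}

\section{Resolution: Three Rounding Rules}

Each rule in this section takes one score vector $x$ and returns a report. None of them trains a model or changes a prediction.

\subsection{Staggered Voting: Stable and Complete}

A \emph{voting rule} on the voters $\{0,\dots,d-1\}$ is a nonempty family of \emph{winning} sets that is closed under supersets and in which any two members intersect. Given one ranking per voter, it reports $j\succ k$ when the voters who put $j$ above $k$ form a winning set. The rule is \emph{veto-free} if every set of $d-1$ voters wins. Majority among three voters is the smallest example.

The voters will take turns responding to the score. Define $g_i:\Z\to\Z$ by $g_i(0)=0$ and
\[
g_i(z+1)-g_i(z)=\begin{cases}1&\text{if }\lfloor z/m\rfloor\equiv i\pmod d,\\0&\text{otherwise.}\end{cases}
\]
On the interval $[bm,(b+1)m]$, which we call \emph{phase} $b$, the function of voter $b\bmod d$ rises by $m$ and all the others are constant.

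\begin{definition}[Staggered voting]
Given $\eta>0$, put $h=\eta/(dm)$ and $z_j=\lfloor x_j/h\rfloor$. Voter $i$ ranks the features by the key $g_i(z_j)+j$, with larger keys higher and ties going to the larger index. The report $R(x)$ is the outcome of the vote.
\end{definition}

\begin{theorem}[Staggered Voting]\label{thm:stagger}
For every veto-free voting rule, staggered voting has resolution $\eta$, and for all $x,x'\in\R^m$,
\[
\frac{D(R(x),R(x'))}{\binom m2}\le\frac8m+8d\,\frac{\|x-x'\|_1}{m\eta}.
\]
With majority among three voters, the report is complete.
\end{theorem}

\begin{proof}
\textbf{Step 1: Resolution.}
If $x_j-x_k\ge\eta$, then $z_j-z_k\ge dm$. Hence $g_i(z_j)-g_i(z_k)\ge m>k-j$ for every $i$, and all voters put $j$ above $k$.

\textbf{Step 2: A unit step changes at most two verdicts.}
Raise one coordinate $z_a$ by $1$. Let $b=\lfloor z_a/m\rfloor$, using the old value, and let $i=b\bmod d$. The old and new values both lie in phase $b$. The only key that changes is the key of $a$ for voter $i$, which rises by $1$. Fix $k\ne a$.

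\emph{Case 1: $z_k$ lies in phase $b$.} Every voter $i'\ne i$ has $g_{i'}(z_k)=g_{i'}(z_a)$ and so orders $a$ and $k$ by index. These $d-1$ voters form a winning set, and the verdict does not change.

\emph{Case 2: $z_k\ge(b+d)m$ or $z_k\le(b+1-d)m$.} Every voter $i'\ne i$ has a whole phase between $z_k$ and $z_a$, and so puts the feature with the larger $z$ higher. Again the verdict does not change.

\emph{Case 3: neither holds.} No step between $z_k$ and phase $b$ belongs to voter $i$. So $g_i(z_k)\in\{G,G+m\}$, where $G=g_i(bm)$. The key of $k$ for voter $i$ is therefore congruent to $G+k$ modulo $m$, and distinct features in this case have distinct keys. Voter $i$ changes its comparison of $a$ and $k$ only if the key of $k$ equals the old or the new key of $a$. This happens for at most two features $k$.

\textbf{Step 3: Summation.}
Since $D$ is a metric, Step 2 gives
\begin{equation}\label{eq:step1}
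D(R(x),R(x'))\le2\|z-z'\|_1 .
\end{equation}
Now use $\|z-z'\|_1\le\|x-x'\|_1/h+m$ and $\binom m2\ge m^2/4$.
\end{proof}

\subsection{Cross-Rounding: Stable and Transitive}

Fix $1\le d\le m$ and give feature $j$ the color $c_j=j\bmod d\in\{0,\dots,d-1\}$. Each color class has at most $\lceil m/d\rceil$ members. For $z\in\Z$, let $[z]_i$ be the largest integer that is at most $z$ and congruent to $i$ modulo $d$. We will compare $j$ with $k$ after rounding the score of $j$ on a grid determined by the color of $k$.

\begin{definition}[Cross-rounding]
Given $\eta>0$, put $h=\eta/(3d)$ and $z_j=\lfloor x_j/h\rfloor$. Ranking $i\in\{0,\dots,d-1\}$ sorts the features by
\[
\mathrm{key}_i(j)=\begin{cases}z_j+2d-\frac12&\text{if }c_j=i,\\ [z_j]_i+c_j&\text{otherwise.}\end{cases}
\]
Ties go to the larger $z_j$ and then to the larger index. The report $R(x)$ is the consensus of these $d$ rankings.
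\end{definition}

\begin{theorem}[Cross-Rounding]\label{thm:cross}
Cross-rounding has resolution $\eta$, and for all $x,x'\in\R^m$,
\[
\frac{D(R(x),R(x'))}{\binom m2}\le\frac{12}d+36\,\frac{\|x-x'\|_1}{m\eta}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The report in closed form.}
Within one color class, each key is a nondecreasing function of $z_j$. So all $d$ rankings order the class by $z_j$ and then by index, and the report does the same. For $c_j\ne c_k$ we claim that
\begin{equation}\label{eq:closed}
j\succ k\quad\Longleftrightarrow\quad[z_j]_{c_k}+c_j\ge z_k+2d .
\end{equation}
The inequality says that ranking $c_k$ puts $j$ above $k$, so it is necessary. If it holds, then $z_j>z_k+d$. For $i\notin\{c_j,c_k\}$ this gives $\mathrm{key}_i(j)\ge[z_k]_i+d>\mathrm{key}_i(k)$. For $i=c_j$ it gives $\mathrm{key}_i(j)>z_k+d>\mathrm{key}_i(k)$. This proves \eqref{eq:closed}.

If $x_j-x_k\ge\eta$, then $z_j-z_k\ge3d$. Since $[z]_i>z-d$, it follows that $j\succ k$ whether or not the colors agree.

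\textbf{Step 2: A unit step affects at most three color classes.}
Raise $z_a$ by $1$, and let $c_k\ne c_a$. By \eqref{eq:closed}, the statement $a\succ k$ can change only if $[z_a]_{c_k}$ changes, which requires $c_k\equiv z_a+1\pmod d$. The statement $k\succ a$ can change only if $[z_k]_{c_a}+c_k=z_a+2d$, which requires $c_k\equiv z_a-c_a\pmod d$. Counting also the class of $a$, at most $3\lceil m/d\rceil$ verdicts change. Therefore
\begin{equation}\label{eq:step2}
D(R(x),R(x'))\le3\lceil m/d\rceil\,\|z-z'\|_1 .
\end{equation}
Now use $\|z-z'\|_1\le\|x-x'\|_1/h+m$ and $d\lceil m/d\rceil\le2(m-1)$.
\end{proof}

\subsection{The Random Grid: Attaining One Third}

\begin{definition}[Random grid]
Fix $n\in[m]$, the block $B=\{1,\dots,n\}$, and a deterministic inner rule $T$ of resolution $\eta$. Put $h=\varepsilon/2$. In each run, draw a fresh $\theta$ uniformly from $[0,1)$ and place $j$ in cell $\lfloor x_j/h+\theta\rfloor$. A feature in a higher cell beats a feature in a lower cell. Within a cell, a pair inside $B$ receives the verdict of $T(x)$, and every other pair is won by the larger index.
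\end{definition}

This rule has resolution $\varepsilon/2$. For $n=1$ it outputs a ranking and does not use $T$. Its analysis needs the even periodic function $w(t)=2\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$.

\begin{lemma}\label{lem:circle}
For real numbers $y_1,\dots,y_\ell$ and positive weights $n_1,\dots,n_\ell$ with sum $m$,
\[
\sum_{i<i'}n_in_{i'}\,w(y_i-y_{i'})\le\frac{m^3-\sum_in_i^3}{6m}.
\]
\end{lemma}

\begin{proof}
Reduce modulo $1$, sort, and translate, so that $y_1\le\dots\le y_\ell<y_1+1$ and $\sum_in_iy_i=0$. Put $a_i=\sum_{i'<i}n_{i'}-\sum_{i'>i}n_{i'}$. The left side equals
\[
2\sum_{i<i'}n_in_{i'}\bigl[(y_{i'}-y_i)-(y_{i'}-y_i)^2\bigr]=2\sum_in_i(a_iy_i-my_i^2)\le\frac1{2m}\sum_in_ia_i^2 .
\]
The intervals $[a_i-n_i,a_i+n_i]$ tile $[-m,m]$. Integrating $t^2/2$ over them gives $\sum_i(n_ia_i^2+n_i^3/3)=m^3/3$, and the lemma follows.
\end{proof}

\begin{theorem}[Random Grid]\label{thm:grid}
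Put $\zeta_n=1-\frac{n^3-n}{m^3-m}$ and $\kappa_n=1-\binom n2/\binom m2$.
\begin{enumerate}
\item[(i)] If $T$ outputs complete reports, the random grid outputs complete reports of consistency at least $\zeta_n$.
\item[(ii)] If $T$ outputs partial orders, the random grid outputs partial orders that decide at least a fraction $\kappa_n$ of the pairs.
\item[(iii)] Assume (N1), and let $F_T$ be the flip rate of $T(x)$. For every $\mu$,
\[
F(\mu)\le\min\Bigl\{\frac{m+1}{3m}\zeta_n,\ \frac{\kappa_n}2\Bigr\}+8\lambda+F_T(\mu)+\frac{4\eta}\varepsilon .
\]
For $n=1$ the last two terms can be omitted.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parts (i) and (ii).}
Form one group from the members of $B$ in each cell, and let every other feature be a group by itself. The report orders the groups linearly and uses $T$ inside them. This proves (ii). It also shows that every cyclic triple lies inside $B$. By \eqref{eq:zeta}, a complete report on $n$ features has at most $(n^3-n)/24$ cyclic triples. This proves (i).

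\textbf{Part (iii), pairs not inside $B$.}
First run the rule with $x=\mu$, and put $y=\mu/h$. For such a pair $j<k$, feature $j$ wins exactly when its cell is higher. This has probability $\min\{1,(y_j-y_k)_+\}$, so the pair flips with probability at most $w(y_j-y_k)$. Since $w\le1/2$, the total is at most $\frac12\kappa_n\binom m2$.

For the other bound, replace all $y_j$ with $j\in B$ by the one among them that maximizes $\sum_{k\notin B}w(y_j-y_k)$. The sum of $w$ over the pairs under consideration does not decrease. Lemma~\ref{lem:circle}, with weights $n,1,\dots,1$, bounds it by
\[
\frac{m^3-n^3-(m-n)}{6m}=\frac{m+1}{3m}\,\zeta_n\binom m2 .
\]
Now restore the noise, keeping the same $\theta$. A given feature changes cell with probability at most $\E|x_j-\mu_j|/h\le2\lambda$. With two features and two runs, each flip probability rises by at most $8\lambda$.

\textbf{Part (iii), pairs inside $B$.}
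The verdict differs from that of $T(x)$ only if $|x_j-x_k|<\eta$ and the two cells differ. Given $x$, this has probability at most $\eta/h$. Over two runs, these pairs contribute at most $F_T(\mu)+2\eta/h$ to the flip rate.
\end{proof}

\section{The Minimax Design Space}
\label{sec:design}

For a given experiment and format, let $V$ be the infimum of $\sup_\mu F(\mu)$ over all $(\varepsilon,\delta)$-faithful methods with reports in that format.

\begin{theorem}[Minimax Design Space]\label{thm:design}
Let an experiment on $m\ge2$ features have noise level $s$. Put $\lambda=s/\varepsilon$ and assume $16\lambda^2\le\delta\le1/2$. The following hold with absolute constants.
\begin{enumerate}
\item[(a)] For rankings, and also for rankings with ties,
\[
\frac{m+1}{3m}\le V\le\frac{m+1}{3m}+8\lambda .
\]
\item[(b)] For complete reports of consistency at least $\zeta\in[0,1]$,
\[
\frac\zeta3\le V\le\frac\zeta3+O\Bigl(\frac1m+\sqrt\lambda\Bigr).
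\]
\item[(c)] For partial orders that decide at least a fraction $\kappa\in[0,1]$ of the pairs,
\[
\frac\kappa4\le V\le\frac\kappa2+O\Bigl(\frac1m+\sqrt\lambda\Bigr).
\]
\item[(d)] For the consensus of $d$ rankings, where $1\le d\le m$, we have $V=\Theta(1/d+\lambda)$.
\item[(e)] For the majority of three rankings, and also for unrestricted reports, we have $V=\Theta(1/m+\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Lower bounds.}
Parts (a), (b), and (c) follow from Corollary~\ref{cor:third}, Theorem~\ref{thm:barrier}, and Theorem~\ref{thm:decided}. Part (d) follows from Theorem~\ref{thm:crown} and Proposition~\ref{prop:floor}, since a maximum of two bounds is at least their mean. Part (e) follows from Proposition~\ref{prop:floor} in the same way.

\textbf{Step 2: Upper bounds in (d) and (e).}
Apply Theorems~\ref{thm:cross} and~\ref{thm:stagger} to the estimator $x$, with $\eta=\varepsilon/2$. The methods are $(\varepsilon,\delta)$-faithful by \eqref{eq:res}. By (N1), $\E\|x-x'\|_1\le2ms$. So the flip rate is at most $12/d+144\lambda$ for cross-rounding, and at most $8/m+96\lambda$ for the majority of three.

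\textbf{Step 3: Upper bounds in (a), (b), and (c).}
The random grid is $(\varepsilon,\delta)$-faithful by \eqref{eq:res}. Part (a) is Theorem~\ref{thm:grid} with $n=1$. For (b), let $T$ be the staggered majority of three, and take the largest $n$ with $\zeta_n\ge\zeta$. For (c), let $T$ be cross-rounding with $d=m$, and take the largest $n$ with $\kappa_n\ge\kappa$. Both sequences decrease from $1$ to $0$ in steps of at most $3/m$, so $\zeta_n\le\zeta+3/m$ in (b) and $\kappa_n\le\kappa+3/m$ in (c). Give $T$ the resolution $\eta=\varepsilon\sqrt\lambda$. In both cases $F_T\le12/m+72\sqrt\lambda$, and Theorem~\ref{thm:grid} gives the stated bounds.
\end{proof}

\paragraph{Any three of four.}
Let $m$ be large and $\lambda$ small. A constant ranking gives up only faithfulness. Sorting the scores gives up only stability. Cross-rounding with $d=m$ gives up only completeness, and the staggered majority gives up only transitivity. Part (a) says that one of the four must go.

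\paragraph{One dissenting voter.}
Requiring all of $d\ge3$ rankings to agree leaves a worst-case flip rate of at least $1/(16d)$, however the rankings are chosen. Requiring all but one to agree is a veto-free rule, so Theorem~\ref{thm:stagger} brings the rate down to $O(1/m+d\lambda)$.

\section{Extensions: Voting, Determinism, Shared Seeds, and Collinearity}

\subsection{An Arrow Dichotomy}

A voting rule is \emph{decisive} if every set of voters or its complement wins, so that its reports are complete. It is a \emph{dictatorship} if some single voter forms a winning set.

\begin{corollary}[Arrow Dichotomy]\label{cor:arrow}
Fix a decisive voting rule. In the setting of Theorem~\ref{thm:design}, take as the format all reports that the rule can produce. The following are equivalent:
\begin{enumerate}
\item[(i)] the rule is not a dictatorship;
\item[(ii)] the rule produces a cycle on some profile of rankings of three features;
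\item[(iii)] $V\to0$ as $m\to\infty$ and $\lambda\to0$.
\end{enumerate}
When these conditions fail, $V>1/3$ for all $m$ and $\lambda$.
\end{corollary}

\begin{proof}
A dictatorship outputs rankings, so it produces no cycle and has $V>1/3$ by Corollary~\ref{cor:third}. Suppose the rule is not a dictatorship. No single voter wins, so by decisiveness the rule is veto-free. Theorem~\ref{thm:stagger} and \eqref{eq:res} then give (iii). Finally, the theorem of \citet{arrow1951} says that a rule on three alternatives which respects unanimity, decides each pair from the votes on that pair alone, and always outputs a ranking is a dictatorship. This gives (ii).
\end{proof}

\subsection{Deterministic Pipelines}

Removing all randomness turns the instability into a discontinuity.

\begin{corollary}\label{cor:det}
Let $x\mapsto R(x)$ be a deterministic rule of finite resolution, and let $\gamma>0$. If the rule outputs rankings, with or without ties, there are $x,x'$ with $\|x-x'\|_\infty\le\gamma$ and $D(R(x),R(x'))\ge(m^2-1)/6$. If it outputs a consensus of $d$ rankings, the same holds with the bound $\binom m2/(16d)$.
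\end{corollary}

\begin{proof}
Obtain $x$ by rounding each $\mu_j$, independently and without bias, to an adjacent multiple of $\gamma$. This is an experiment, and $R(x)$ is a faithful method for it. Two draws differ by at most $\gamma$ in each coordinate. Apply Corollary~\ref{cor:third} or Theorem~\ref{thm:crown}, and take two draws for which $D$ is at least its mean.
\end{proof}

\subsection{Shared Seeds}

\begin{proposition}\label{prop:seed}
In the setting of Theorem~\ref{thm:design}, let the two runs share a seed $\omega$ uniform on $\{0,\dots,K-1\}$, and require faithfulness for each value of $\omega$. Then the rates in (d) and (e) become $\Theta(\frac1{dK}+\lambda)$ and $\Theta(\frac1{mK}+\lambda)$.
\end{proposition}

\begin{proof}
The flip rate is the average of the flip rates of $K$ faithful methods. The hard instance for any one of them gives the first term of each lower bound. The noise bound in Proposition~\ref{prop:floor} is an average over a fixed cube, so it survives averaging over $\omega$.

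For the upper bounds, use $z_j=\lfloor x_j/h+\omega/K\rfloor$, which keeps the resolution. Hermite's identity $\sum_\omega\lfloor y+\omega/K\rfloor=\lfloor Ky\rfloor$ and the monotonicity of the floor give $\E_\omega|z_j-z_j'|\le|x_j-x_j'|/h+1/K$. Substitute this in \eqref{eq:step2} and \eqref{eq:step1}.
\end{proof}

\subsection{Where Collinearity Enters}
\label{sec:collinear}

Suppose we observe $N\ge2m+2$ independent samples of $(X,Y)$, where $Y=\langle\mu,X\rangle+\xi$. Here $X\sim N(0,\Sigma)$ has unit variances and common correlation $\rho\in[0,1)$, and $\xi\sim N(0,\tau^2)$ is independent of $X$. The mean absolute interventional SHAP value of feature $j$ in the true regression function is $\sqrt{2/\pi}\,\mu_j$. A method may fit any models to the sample and explain them in any way.

\begin{corollary}
This experiment has noise level $s=\tau\sqrt{2/(N(1-\rho))}$. In particular, under the assumptions of Theorem~\ref{thm:design}, the consensus of $d$ rankings has
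\[
V=\Theta\Bigl(\frac1d+\frac{\tau}{\varepsilon\sqrt{N(1-\rho)}}\Bigr).
\]
\end{corollary}

\begin{proof}
Least squares is unbiased. By the formula for the mean of an inverse Wishart matrix, its covariance is $\tau^2\Sigma^{-1}/(N-m-1)$. The smallest eigenvalue of $\Sigma$ is $1-\rho$, so (N1) holds. The Kullback--Leibler divergence between $P_\mu$ and $P_{\mu'}$ is $N(\mu-\mu')^\top\Sigma(\mu-\mu')/(2\tau^2)$. For $\mu'-\mu=t(e_j-e_k)$ it equals $2t^2/s^2$. Pinsker's inequality gives continuity and (N2).
\end{proof}

So collinearity acts through the effective sample size $N(1-\rho)$, while the term due to the format is present even at $\rho=0$.

\section{Related Work}

\paragraph{Attribution impossibility results.}
The three original desiderata and the question of a design space come from \citet{caraker2026}. Their theorem allows no tolerance in faithfulness or stability, so Theorem~\ref{thm:stagger} does not contradict it. Their convergence guarantee for \DASH{} holds at fixed gaps, and Proposition~\ref{prop:sym} shows that it cannot hold uniformly. Their appendices look for topological content and for a link with Arrow's theorem, and find neither for the exact statement. Both appear once tolerance is allowed. \citet{bilodeau2024} limit what attributions reveal about a single model, which is a different question.

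\paragraph{Partial and set-valued rankings.}
\citet{laberge2023} introduced consensus partial orders over the Rashomon set. Theorem~\ref{thm:crown} applies to any version of this idea based on finitely many models. \citet{liang2025} give distribution-free guarantees for set-valued rankings, where stability means that two output sets intersect. Our criterion counts the verdicts that change.

\paragraph{Replicability.}
The closest precedent for our proof method is the use of the Poincar\'e--Miranda theorem by \citet{chase2023} to find a hard distribution for a given learner; see also \citet{dixon2023}. Chase et al.\ suggest studying stability in a metric. \citet{hopkins2025} do so for classifiers, and use the same theorem to show that shared randomness is necessary. For feature reports we find that the answer depends on the format, and we determine its size. Rounding on a randomly shifted grid is a standard tool in this area \citep{impagliazzo2022}. There the shift is shared between runs, whereas in Theorem~\ref{thm:grid} each run draws its own. Lemma~\ref{lem:balance} is also related to the surjectivity of the map from utilities to choice probabilities \citep{norets2013}.

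\paragraph{Paired comparisons and social choice.}
Inequality \eqref{eq:daniels} extends that of \citet{daniels1950}, and can be read as a projection in the Hodge decomposition of \citet{jiang2011}. Lemma~\ref{lem:poset} is equivalent to the statement that a partial order has a directed cut containing half of its relations, and we do not claim it as new. \citet{pokharel2026} treat consistency and agreement between runs as separate diagnostics. Theorem~\ref{thm:design}(b) shows that faithfulness puts them in conflict in the worst case. \citet{chichilnisky1980} and \citet{baigent1987} prove qualitative impossibilities for continuous or proximity-preserving aggregation of preferences. Staggered voting borrows from \citet{vonneumann1956} the idea of masking one faulty component by a majority.

\section{Discussion}

\paragraph{Limitations.}
The bounds that depend on the format are worst-case statements, and the hard instance depends on the method. They do not say how often such instances occur in practice. Our stable rules use the feature indices when comparing nearly equal scores; Proposition~\ref{prop:sym} shows that some asymmetry is necessary. Verdicts between features closer than the resolution should therefore be read as conventions. We have not optimized the constants in parts (c)--(e) of Theorem~\ref{thm:design}, run experiments, or formalized the proofs.

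\paragraph{Ensemble size.}
In the Gaussian ensemble, $\lambda=\sigma/(\varepsilon\sqrt M)$. Fix $\delta$, a small target flip rate $\alpha$, and $m\ge16/\alpha$. By Proposition~\ref{prop:floor} and Theorem~\ref{thm:stagger}, $M=\Theta(\sigma^2/(\varepsilon^2\alpha^2))$ models are necessary and sufficient to guarantee this rate. If the report must be a ranking, no value of $M$ suffices.

\paragraph{Open problems.}
Three questions remain. The first is the exact curve in Theorem~\ref{thm:design}(c), where Theorem~\ref{thm:grid} gives the limiting upper bound $(1-(1-\kappa)^{3/2})/3$. The second is the exact constant for error bars and for the consensus of $d$ rankings. The third is to classify the voting rules that have a veto but are not simply unanimity among a subset of the voters.

\end{document}
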